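# THE TAIL OF AN OPTIMAL SEARCH FOR ONE OF MANY OBJECTS

Claude

*Autonomous unpublished manuscript*

A random number $N\ge1$ of objects is distributed multinomially over $m\ge 2$ boxes. The boxes are searched one at a time, at a cost and with imperfect detection, until an object turns up. We ask how much of the prior distribution of $N$ is reflected in the late stages of an optimal search. For almost all values of the costs, detection probabilities and location probabilities, the optimal sequences for two priors differ by a rearrangement of finitely many terms if and only if the priors have the same least possible value of $N$. For $m\ge3$, some separable rule is ultimately optimal for almost all values of these parameters, or for all rational values, if and only if $P(N=1)>0$. Some separable rule is ultimately optimal for all values if and only if $N$ is positive-Poisson. The main tool is that, when $N$ is known, an optimal sequence passes through every attainable state in which all boxes are equally inviting.

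*AMS subject classification.* Primary 90B40.

*Key words and phrases.* Discrete sequential search, separable rule, turnpike theorem, linear forms in logarithms.

**1. Introduction and summary.** Each of $N$ objects is placed, independently of the others, in one of $m\ge2$ boxes, box $k$ being chosen with known probability $\pi_k>0$. The number $N$ has prior distribution $\mathbf p=(p_1,p_2,\dots)$ on the positive integers. A search of box $k$ costs $c_k>0$ and detects each object there independently with probability $\alpha_k$. We assume throughout that $0<\alpha_k<1$. A *searching sequence* $\mathbf s=(s_1,s_2,\dots)$ lists the boxes to be searched until the first detection. Its *risk* is the expected total cost, and it is *optimal* if its risk is least. We call $(\boldsymbol\alpha,\boldsymbol\pi,\mathbf c)$ an *instance*. "Almost all" refers to Lebesgue measure.

This is the model of Smith and Kimeldorf (1975). A box is *most inviting* if it maximizes the current probability of a detection per unit cost. When $p_1=1$ it is optimal to search such a box; see Black (1965) and Matula (1964), who reports Blackwell's solution. Smith and Kimeldorf extended this to the *positive-Poisson* priors, $p_n=p_1\lambda^{n-1}/n!$ with $\lambda\ge0$, and to all priors when the costs are equal. They also proved that for $m\ge3$ no other prior has a *separable rule*, that is, a rule which is optimal in every instance and compares the boxes by a number computed from each box alone. Rothkopf and Smith (1984) obtained a parallel result in scheduling. Assaf and Zamir (1987) treated search in continuous time, and they and Sharlin (1987) treated two boxes. We know of no description of the optimal sequences for a general prior with three or more boxes and unequal costs.

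The negative theorem of Smith and Kimeldorf concerns a rule that must be right from the first search on. An optimal sequence is infinite, however, and as failures accumulate the distribution of $N$ concentrates on

$$\nu(\mathbf p)=\min\{n:p_n>0\}.$$

This raises two questions. (a) Does an optimal search forget everything about the prior except $\nu$, exactly and after finitely many stages? (b) Which priors have a separable rule that is right from some stage on?

Two searching sequences *merge* if one is obtained from the other by rearranging finitely many terms. A *test function* is any real function $g(\mathbf p',\alpha_k,\pi_k',c_k)$, where $\mathbf p'$ is the current distribution of $N$ and $\pi_k'$ is the current probability of box $k$. It need not be measurable. It is *correct* in a state if every box that maximizes it is optimal to search there. It is *ultimately optimal* for a prior and an instance if it is correct at all but finitely many stages of some optimal sequence.

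Section 2 shows that when $N$ is known, an optimal sequence visits every attainable state in which all boxes are equally inviting (Theorem 1). Section 3 uses this to answer (a). Outside one null set of instances, optimal sequences for $\mathbf p$ and $\mathbf p'$ merge if and only if $\nu(\mathbf p)=\nu(\mathbf p')$ (Theorem 2). If $m\ge3$ and $p_1=0$, then in almost every instance the most inviting box is a wrong choice at a set of stages with bounded gaps (Theorem 3).

Section 4 answers (b). If $p_1>0$, the most inviting rule is ultimately optimal in almost every instance and in every instance with algebraic data (Theorem 4). For $m\ge3$, no test function has either property when $p_1=0$, and only the positive-Poisson priors have one that is ultimately optimal in all instances (Theorem 5). The last assertion strengthens the theorem of Smith and Kimeldorf.

Some of the ideas have precedents. Feinberg and Shwartz (1994) proved that finite decision models with several discount factors have ultimately stationary optimal policies. Our risk is likewise a sum of terms decaying at different rates, but the states visited are infinite in number and near ties recur. Liang, Mu and Syrgkanis (2018) proved generic eventual optimality of a myopic rule in a Gaussian sampling problem. For one object, the state in Theorem 1 is the equalizing strategy of box search games; see Lidbetter (2025). Bansal, Dürr, Thang and Vásquez (2017) give pairwise ordering rules for the scheduling problem that corresponds to known $N$, whereas Theorem 1 separates two whole sets of searches. The variation of a third box's cost in Section 4 comes from Lemmas 3 and 4 of Smith and Kimeldorf.

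**2. Balanced states.** Put $q_k=1-\alpha_k$ and $G(x)=\sum_n p_nx^n$, and write $|y|$ for the sum of the coordinates of $y$. After $d_k$ unsuccessful searches of each box $k$, the *position* is

$$y=(\pi_1q_1^{d_1},\dots,\pi_mq_m^{d_m}).$$

Its *stage* is $|d|$, its *total* is $|y|$, and its *direction* is $\hat y=y/|y|$. These searches all fail with probability $G(|y|)$. The current location probabilities are then $\hat y$, and the current distribution of $N$ is $p_n|y|^n/G(|y|)$. A search of box $k$ at $y$ lowers the total by its *mass* $\alpha_ky_k$.

A *word* $w=(w_1,\dots,w_L)$ of searches started at $y^0=y$ passes through positions $y^1,\dots,y^L$ and has *cost*

$$C(w;y)=\sum_{t}c_{w_t}G(|y^{t-1}|).\tag{2.1}$$

The risk of a searching sequence is the same sum taken along its infinite *path* from $\boldsymbol\pi$. Cyclic search has finite risk, and the risk is lower semicontinuous on the compact space of sequences, so optimal sequences exist. They search every box infinitely often. Each of their segments is *cheapest*, meaning that no rearrangement of it costs less from the same position.

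The most inviting boxes at $y$ are those that maximize

$$I_k(y)=[G(|y|)-G(|y|-\alpha_ky_k)]/c_k .$$

For $i\ne j$, (2.1) gives the interchange identity of Smith and Kimeldorf,

$$C(i,j;y)-C(j,i;y)=c_ic_j[I_j(y)-I_i(y)].\tag{2.2}$$

When $G(x)=x^n$ we write $C^{(n)}$ and $I_k^{(n)}$. These are defined for all $y>0$ and are homogeneous of degree $n$. If $\nu(\mathbf p)=n$, then for each fixed word, as $|y|\to0$,

$$C(w;y)=p_nC^{(n)}(w;y)+O(|y|^{n+1}),\qquad I_k(y)=p_nI_k^{(n)}(y)+O(|y|^{n+1}).\tag{2.3}$$

LEMMA 1. *Let three boxes with distinct costs be equally inviting at $y$. The cost of searching each of them once depends only on which is searched last. If $\log G'$ is strictly concave (convex) on $(0,|y|)$, this cost is strictly decreasing (increasing) in the cost of the last box.*

PROOF. The first assertion follows from (2.2). Let the boxes be $i,j,k$, with masses $a_i,a_j,a_k$, and put $x=|y|$. By (2.2) at the position after a search of $i$, the difference $C(i,j,k;y)-C(i,k,j;y)$ is a positive multiple of $R(a_k)-R(a_j)$, where

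$$R(a)=\int_0^aG'(x-a_i-u)\,du\Big/\int_0^aG'(x-u)\,du .$$

The ratio of the integrands is strictly decreasing in $u$ in the concave case and strictly increasing in the convex case. Hence so is $R$. Since the boxes are equally inviting, $a_k>a_j$ if and only if $c_k>c_j$. ∎

Call $y$ *$n$-balanced* if $I_1^{(n)}(y)=\dots=I_m^{(n)}(y)$. Put $h(a)=1-(1-a)^n$. A direction $u$ is $n$-balanced when $u_k=h^{-1}(\theta c_k)/\alpha_k$ for some $\theta$. The sum of these numbers increases continuously from $0$ to more than $1$ as $\theta$ goes from $0$ to $1/\max c_k$. So there is exactly one $n$-balanced direction, which we denote by $\boldsymbol\pi^{(n)}$.

THEOREM 1. *Let $G(x)=x^n$ and let $y^*$ be $n$-balanced. If some rearrangement of a word, from a given starting point, passes through $y^*$, then every cheapest rearrangement does. In particular, when $P(N=n)=1$, every optimal path contains every $n$-balanced position.*

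PROOF. By scaling, assume that $|y^*|=1$ and $c_k=h(\alpha_ky_k^*)$. Call a search of box $k$ *early* if it is made when $y_k>y_k^*$, and *late* otherwise. Let $w$ miss $y^*$, so that some late search precedes an early one. We find a cheaper rearrangement.

Let the early searches of $w$, in order, have masses $a_1,\dots,a_E$ and costs $\gamma_1,\dots,\gamma_E$. Put $X_e=1+a_e+\dots+a_E$ and $X_{E+1}=1$. Let the late searches, in order, have masses $b_l$ and costs $\gamma_l'$. Put $B_l=b_1+\dots+b_l<1$, with $B_0=0$. Then $\gamma_l'\ge h(b_l)$. Let $\ell(e)$ late searches precede the $e$th early one, and put $A_e=B_{\ell(e)}$.

Let $w^\circ$ consist of the early searches followed by the late ones, each group in its original order. No mass changes, and

$$C(w)-C(w^\circ)=\sum_{e=1}^E\int_{X_{e+1}}^{X_e}n\sum_{l\le\ell(e)}\gamma_l'(X-B_{l-1})^{n-1}\,dX-\sum_{e=1}^E\gamma_e\big[X_e^n-(X_e-A_e)^n\big].\tag{2.4}$$

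Since $h$ is concave and $h(0)=0$, the function $z\mapsto zh(b/z)$ is nondecreasing for $z\ge b$. Thus for $X>1$ and $z=X-B_{l-1}$,

$$z^n-(z-b_l)^n=z^{n}h(b_l/z)\le z^{n-1}Xh(b_l/X)<z^{n-1}X\gamma_l' .$$

On summing over $l\le\ell(e)$, the left side telescopes to $X^nh(A_e/X)$. The integrand in (2.4) is therefore at least $nX^{n-1}\phi_e$, where $\phi_e=h(A_e/X_e)$. The inequality is strict for $e=E$, because $\ell(E)\ge1$. The last sum in (2.4) is $\sum_e\phi_e\gamma_eX_e^n$. Hence

$$C(w)-C(w^\circ)>-\sum_e\phi_e\xi_e,\qquad \xi_e=\gamma_eX_e^n-(X_e^n-X_{e+1}^n).$$

Put $Z_e=\xi_e+\dots+\xi_E$ and $Z_{E+1}=0$, and let $Z=Z_f$ be the largest of these numbers. Since $0\le\phi_1\le\dots\le\phi_E\le1$, summation by parts gives $\sum\phi_e\xi_e\le Z$. Therefore

$$C(w)>C(w^\circ)-Z.\tag{2.5}$$

In $w^\circ$, the early searches $f,\dots,E$ cost $X_f^n-1+Z$ in all. Rearrange them by always searching a box that maximizes $y_k/y_k^*$. Until $y^*$ is reached, such a search is early. Also $y_k/y_k^*\ge|y|$, since $|y|$ is a weighted mean of these ratios. The cost of the search is then

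$$h(\alpha_ky_k^*)|y|^n\le h(\alpha_ky_k/|y|)|y|^n=|y|^n-(|y|-\alpha_ky_k)^n .$$

These bounds telescope to $X_f^n-1$. The resulting word costs at most $C(w^\circ)-Z$, which is less than $C(w)$ by (2.5).

For the last assertion, apply this to an initial segment of the optimal sequence that contains all the early searches. ∎

The next two lemmas extend Theorem 1 to nearly balanced positions and to arbitrary priors.

LEMMA 2. *For each $n$ there is a continuous function $\delta(\boldsymbol\alpha,\mathbf c)>0$ with the following property. For every instance and every prior with $\nu(\mathbf p)=n$, there is a $T$ such that every optimal path satisfies $y_k^t\ge\delta|y^t|$ for all $k$ and all $t\ge T$.*

PROOF. Put $S=\sum c_k$ and $\underline\alpha=\min\alpha_k$. Choose $x_0>0$ such that $G(x)\le2p_nx^n$ and $xG'(x)\le2nG(x)$ for $x\le x_0$. Suppose an optimal sequence searches box $j$ at $y$, where $x=|y|\le x_0$ and $y_j\le x/4$. Let $w$ consist of the searches that follow, up to the first time the total is at most $x/2$.

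Cyclic search from $y$ costs at most $SG(x)/\underline\alpha$, because $G(\theta x)\le\theta G(x)$ for $\theta\le1$. So the sum of the $c_k$ over the letters of $w$ is at most $SG(x)/(\underline\alpha G(x/2))\le2^{n+1}S/\underline\alpha$.

Replace $(j,w)$ by $(w,j)$. Each search in $w$ is now made at a total larger by at most $y_j$. This adds at most $y_jG'(x)2^{n+1}S/\underline\alpha$ to the cost. The search of $j$ is now made at a total of at most $3x/4$, which saves at least $c_jG(x)/4$. Optimality forces

$$y_j/x\ge\varepsilon=\underline\alpha\min_k c_k/(n2^{n+4}S).$$

Since $\varepsilon<1/4$, this bound holds for every search made at a total of at most $x_0$. Put $\delta=\varepsilon\min q_k$.

The minimal risk is at least $tG(|y^t|)\min c_k$, so $|y^t|\to0$ uniformly over optimal paths. Choose $T_0$ with $|y^{T_0}|\le x_0$ on all of them. Once box $k$ has been searched after stage $T_0$, it satisfies $y_k\ge\delta|y|$ from then on. Until then $y_k\ge\pi_kq_k^{T_0}$, which exceeds $\delta|y^t|$ for large $t$. ∎

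In particular, on every optimal path,

$$|y^{t+1}|\le(1-\underline\alpha\delta)|y^t|\qquad(t\ge T).\tag{2.6}$$

LEMMA 3. *Fix $n$, $\boldsymbol\alpha^\circ$ and $\mathbf c^\circ$, and let $u^\circ$ be the corresponding $n$-balanced direction. There is an open neighborhood $W$ of $(\boldsymbol\alpha^\circ,\mathbf c^\circ,u^\circ)$ with the following property. For every instance and every prior with $\nu(\mathbf p)=n$, all but finitely many of the positions $y$ with $(\boldsymbol\alpha,\mathbf c,\hat y)\in W$ lie on every optimal path.*

PROOF. Start with a compact neighborhood. Let $\delta>0$ be a lower bound on it for the function of Lemma 2, for the $\alpha_k$, and for the coordinates of the direction. Let $y$ be a position belonging to this neighborhood. With finitely many exceptions, all its counts $d_k$ exceed $T$.

Suppose an optimal path misses $y$. Consider its segment from the last position that is coordinatewise $\ge y$ to the first that is $\le y$. At the start one coordinate equals that of $y$, so the stage exceeds $T$ and the total is at most $|y|/\delta$. Before the last search one coordinate exceeds that of $y$, so the total is at least $\delta|y|$. By (2.6), the length of the segment is bounded in terms of $\delta$ alone.

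There are thus finitely many possibilities for the word of the segment together with the numbers of searches of each box needed to reach $y$ from its start. For each, Theorem 1 supplies a rearrangement of strictly smaller $C^{(n)}$-cost when $(\boldsymbol\alpha,\mathbf c,\hat y)=(\boldsymbol\alpha^\circ,\mathbf c^\circ,u^\circ)$. By continuity and homogeneity, the saving is at least a fixed positive multiple of $|y|^n$ on a smaller neighborhood $W$. By (2.3), the rearrangement is also cheaper under $\mathbf p$ when $|y|$ is small. This contradicts optimality. ∎

**3. The tail of an optimal sequence.** Put $\beta_k=-\log q_k$. For almost all $\boldsymbol\alpha$,

$$1/\beta_1,\dots,1/\beta_m\ \text{ are linearly independent over the rationals.}\tag{3.1}$$

A set of stages has *bounded gaps* if, for some $L$, it meets every block of $L$ consecutive stages.

LEMMA 4. *Assume* (3.1), *and let $U$ be a nonempty open set of directions. For every $\boldsymbol\pi$, the stages of the positions with direction in $U$ have bounded gaps.*

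PROOF. Take $u\in U$. The position with counts $d$ has direction in $U$ if, for some $\tau$, every $d_k$ is close enough to $(\tau+\log(\pi_k/u_k))/\beta_k$. By Kronecker's theorem, the flow $\tau\mapsto(\tau/\beta_k)_k$ on the torus is minimal. So these $m$ numbers are simultaneously close to integers for a relatively dense set of $\tau$. The corresponding stage is $\tau\sum1/\beta_k+O(1)$. ∎

LEMMA 5. *Almost every instance has the following property. Let $n\ge1$, $\delta>0$, and let $w\ne w'$ be rearrangements of each other. Then*

$$|C^{(n)}(w;y)-C^{(n)}(w';y)|\,/\,|y|^{n+1}\to\infty$$

*as the stage tends to infinity through the positions with $\min_k\hat y_k\ge\delta$.*

PROOF. It suffices to treat one choice of $n,\delta,w,w'$. Let $D$ be the difference of the two costs, a polynomial in $(\mathbf q,\mathbf c,y)$. For $k\ne l$, the coefficient of $c_ky_l^n$ in $C^{(n)}(w;y)$ is $\sum q_l^{nr}$, with one term for each occurrence of $k$, where $r$ counts the earlier occurrences of $l$. These coefficients determine $w$. So for almost all $(\boldsymbol\alpha,\mathbf c)$, $D$ is a nonzero homogeneous polynomial in $y$. Fix such a pair.

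The assertion is unaffected by scaling $\boldsymbol\pi$, so let $\boldsymbol\pi$ range over a compact box $K\subset(0,\infty)^m$. Consider the counts $d$ for which $\min\hat y_k\ge\delta$ for some $\boldsymbol\pi\in K$, and put $M_d=\max_kq_k^{d_k}$. For these $d$, the map $\boldsymbol\pi\mapsto y/M_d$ is diagonal with entries in a fixed interval $[\delta',1]$, $\delta'>0$. Moreover $M_d$ decays exponentially in $|d|$.

On a bounded set, a nonzero polynomial of degree $n$ has absolute value less than $\eta$ on a set of measure $O(\eta^{1/n})$; see Carbery and Wright (2001). Hence $\{\boldsymbol\pi\in K:|D(y)|<M_d^{n+1/2}\}$ has measure $O(M_d^{1/(2n)})$. These measures are summable over $d$, and $|y|$ is of the order of $M_d$. The Borel–Cantelli lemma completes the proof. ∎

LEMMA 6. *For almost all $(\boldsymbol\alpha,\mathbf c)$, every $n\ge2$ and every word, the $C^{(n)}$-cheapest rearrangements of the word from $\boldsymbol\pi^{(n)}$ have at most two different first letters.*

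PROOF. Fix $n$ and substitute $c_k=|y|^n-(|y|-\alpha_ky_k)^n$, which makes $y$ balanced. The smooth map $(\boldsymbol\alpha,y)\mapsto(\boldsymbol\alpha,\mathbf c)$ is onto and takes null sets to null sets. After the substitution, $C^{(n)}(w;y)$ is a polynomial $P_w(\boldsymbol\alpha,y)$. There are countably many words. It therefore suffices to show that three rearrangements with distinct first letters $i,j,k$ cannot have the same polynomial. Note that setting $y_l=0$ deletes the letter $l$ from a word.

Suppose $P_w=P_{w'}$ for two rearrangements, and delete all letters but $i$ and $j$. Any such word arises from $i\cdots ij\cdots j$ by adjacent transpositions. There is one for each pair $(r,r')$ such that the $(r'+1)$st $j$ precedes the $(r+1)$st $i$, and it is made at the position $(y_iq_i^r,y_jq_j^{r'})$. Take $y_i=1$ and let $y_j\to0$. By (2.2), this transposition changes the cost by

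$$n\alpha_jy_j(1-q_i^n)\big[q_i^{nr}-q_i^{(n-1)r}q_j^{r'}\big]+O(y_j^2).$$

Since $n\ge2$, the monomials $q_i^{(n-1)r}q_j^{r'}$ with $r'\ge1$ are distinct, and they occur nowhere else. So $w$ and $w'$ have the same transpositions with $r'\ge1$ and, by symmetry, the same with $r\ge1$. In other words, they put any two searches in the same order, unless both are first searches of their boxes.

Now suppose three words with first letters $i,j,k$ have the same polynomial, and delete all other letters. The first search of each of the three boxes precedes every second search in one of the words, and hence in all of them. So each word consists of a permutation of $i,j,k$ followed by a common remainder. The three permutations do not all end in the same letter, since each letter begins one of them. As $\log G'$ is strictly concave for $G(x)=x^n$, Lemma 1 shows that their costs are not all equal when $c_i,c_j,c_k$ are distinct. This is a contradiction. ∎

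LEMMA 7. *For almost all $(\boldsymbol\alpha,\mathbf c)$ and every $n\ge2$, there are boxes $i\ne j$ and a neighborhood $V$ of $\boldsymbol\pi^{(n)}$ with the following property. For every $\boldsymbol\pi$ and every prior with $\nu(\mathbf p)=n$, all but finitely many positions with direction in $V$ lie on every optimal path, and the next two searches there are $i$ and $j$ in some order.*

PROOF. Assume (3.1) and the conclusion of Lemma 6. Apply Lemma 3 at $(\boldsymbol\alpha,\mathbf c)$, and let $U$ be the resulting neighborhood of $\boldsymbol\pi^{(n)}$. By Lemma 4, there is a word $w$ containing every box which leads from $\boldsymbol\pi^{(n)}$ to a point with direction in $U$.

After one or more searches of a single box from $\boldsymbol\pi^{(n)}$, its coordinate of the direction has fallen and all the others have risen. It is then strictly less inviting than every other box. By (2.2), a cheapest rearrangement of $w$ therefore begins with two different letters, and these can be interchanged at no cost. By Lemma 6, all cheapest rearrangements begin with the same two letters $i,j$ in some order.

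Choose $V\subset U$ so small that $w$ leads from $V$ into $U$, and that on $V$ every rearrangement beginning otherwise is beaten by a fixed margin. By Lemma 3, with finitely many exceptions, every optimal path contains a position $y$ with $\hat y\in V$ and also the position reached from $y$ by $w$. The conclusion follows from (2.3). ∎

THEOREM 2. *Let $m\ge2$. For almost every instance the following holds for all priors $\mathbf p$ and $\mathbf p'$. An optimal sequence for $\mathbf p$ and an optimal sequence for $\mathbf p'$ merge if and only if $\nu(\mathbf p)=\nu(\mathbf p')$.*

PROOF. Take an instance that has distinct costs and satisfies (3.1) and the conclusions of Lemmas 5 and 7.

Suppose $\nu(\mathbf p)=\nu(\mathbf p')=n$. Let $U$ be a neighborhood of $\boldsymbol\pi^{(n)}$ given by Lemma 3, with coordinates bounded away from zero. Both paths contain all but finitely many positions with direction in $U$. By Lemma 4, the segments between successive such positions have bounded length, so only finitely many words are involved. By Lemma 5 and (2.3), at late stages the cheapest way to join two successive positions under either prior is the unique $C^{(n)}$-cheapest one. Hence the paths coincide from some stage on.

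Suppose instead that $n=\nu(\mathbf p)>\nu(\mathbf p')=n'$, and take $i,j,V$ from Lemma 7. At $\boldsymbol\pi^{(n)}$, boxes $i$ and $j$ have different masses, because $c_i\ne c_j$. The function

$$[1-(1-a)^{n'}]/[1-(1-a)^n]$$

is strictly increasing on $(0,1)$, since the ratio of the derivatives is. So $I_i^{(n')}\ne I_j^{(n')}$ at $\boldsymbol\pi^{(n)}$, say $I_i^{(n')}>I_j^{(n')}$.

Raising the $j$th coordinate and lowering the $i$th slightly, we find an open subset of $V$ on which $I_i^{(n')}-I_j^{(n')}$ and $I_j^{(n)}-I_i^{(n)}$ both exceed a positive constant. Infinitely many positions have direction in this subset. By Lemma 7, (2.2) and (2.3), at all but finitely many of them the optimal path for $\mathbf p$ is present and continues with $(j,i)$, while no optimal path for $\mathbf p'$ does so. The sequences do not merge. ∎

The proof also identifies the tail. List the positions whose direction is near $\boldsymbol\pi^{(\nu)}$, and join each to the next by solving a shortest-path problem of bounded size with $G(x)=x^\nu$. The stage at which this description begins to hold depends on the prior.

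THEOREM 3. *Let $m\ge3$. For almost all $(\boldsymbol\alpha,\mathbf c)$, every $\boldsymbol\pi$ and every prior with $p_1=0$, there is a set of stages with bounded gaps at which no optimal sequence searches a most inviting box.*

PROOF. Assume (3.1), put $n=\nu(\mathbf p)$, and take $i,j,V$ from Lemma 7. Let $k$ be a third box. Raising the $k$th coordinate of $\boldsymbol\pi^{(n)}$ and lowering the others slightly, we find an open subset of $V$ on which $I_k^{(n)}$ exceeds every other $I_l^{(n)}$ by a fixed margin. By (2.3), box $k$ is the only most inviting box at late positions with direction in this subset. Every optimal sequence searches $i$ or $j$ there. Lemma 4 gives the bounded gaps. ∎

**4. Distributions having an ultimately optimal rule.** Put $\rho_k(y)=\alpha_ky_k/c_k$, the index for a single object. Call an instance *Diophantine* if there is a $K$ such that, for all $i\ne j$ and all integers $r,r'\ge0$, the number

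$$\Lambda=\log\frac{\alpha_i\pi_ic_j}{\alpha_j\pi_jc_i}+r\log q_i-r'\log q_j$$

satisfies $\Lambda=0$ or $|\Lambda|\ge(r+r'+2)^{-K}$.

Almost every instance is Diophantine, by the Borel–Cantelli lemma applied to $\log(c_j/c_i)$, since $\sum_{r,r'}(r+r'+2)^{-3}<\infty$. So is every instance whose data are algebraic. This follows from Theorem 3.1 of Baker (1975): a nonzero linear form in the logarithms of fixed positive algebraic numbers, with integer coefficients of absolute value at most $B\ge2$, has absolute value at least $B^{-K}$, where $K$ depends only on those numbers.

Suppose $p_1>0$. Then $G'(x)=p_1+O(x)$, so

$$I_k(y)=p_1\rho_k(y)[1+O(|y|)].\tag{4.1}$$

Along an optimal sequence put $z_t=\log\rho_{s_t}(y^{t-1})$. By (2.6), there are constants $A,\kappa>0$, the same for all optimal sequences, such that for large $t$

$$z_{t+1}\le z_t+Ae^{-\kappa t}.\tag{4.2}$$

This is trivial if $s_{t+1}=s_t$, and follows from (2.2) and (4.1) otherwise.

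THEOREM 4. *Let $p_1>0$ and let the instance be Diophantine. From some stage on, every optimal sequence searches a box that is most inviting and maximizes $\rho_k$, and every most inviting box is optimal to search. In particular, the most inviting rule is ultimately optimal in almost every instance and in every algebraic instance.*

PROOF. If $s_{t+1}\ne s_t$, then $z_{t+1}-z_t$ is one of the numbers $\Lambda$, with $r+r'\le t$. So (4.2) implies $z_{t+1}\le z_t$ for large $t$. Every box is searched again later, so each late search maximizes the current $\rho_k$.

At a late position, let $J$ be the set of maximizers of $\rho_k$ and let $\rho$ be the maximum. The next $|J|$ searches are those of the boxes in $J$. By (4.1), (2.6) and the Diophantine condition, the boxes outside $J$ are strictly less inviting than those in $J$.

If $p_1=1$, all boxes in $J$ are equally inviting and all their orders cost the same. Otherwise $G$ is strictly convex. At total $x$, a box of $J$ that is still waiting has mass $\rho c_k$ and index

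$$I_k=[G(x)-G(x-\rho c_k)]/c_k,$$

which is strictly decreasing in $c_k$. The most inviting boxes are thus the members of $J$ of least cost. By (2.2), the cheapest orders of $J$ are exactly those with nondecreasing costs. Both assertions follow. ∎

The converse rests on two lemmas. Both use the following observation. At a given position, the values of a test function for boxes 1 and 3 do not depend on $c_2$. So it cannot be correct for two values of $c_2$ if box 1 is the only optimal box for one value and box 3 for the other.

LEMMA 8. *Let $m\ge3$ and $p_1=0$. No test function is ultimately optimal for almost all instances, and none is ultimately optimal for all rational instances.*

PROOF. Put $n=\nu(\mathbf p)\ge2$. Take $W$ from Lemma 3 with $\alpha_k^\circ=\frac12$, $c_k^\circ=1$ and $u_k^\circ=1/m$. Consider the $C^{(n)}$-cost of a *round*, in which each box is searched once, with $\boldsymbol\alpha=\boldsymbol\alpha^\circ$. A round does not change the direction. From $u^\circ$ all masses are equal, so a round is cheapest exactly when its costs are nondecreasing.

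Choose $\eta>0$ such that $(\boldsymbol\alpha^\circ,\mathbf c,u^\circ)\in W$ for all $\mathbf c\in[1,1+2\eta]^m$, and put $c_k=1+2\eta$ for $k\ge4$. Let $u$ be near $u^\circ$. If $(c_1,c_2,c_3)$ is near $(1,1,1)$, cheapest rounds from $u$ begin with boxes 1, 2 and 3 in some order. If it is near $(1,1+\eta,1)$, they begin with boxes 1 and 3 in some order.

Choose such a $u$ with $u_1<u_2<u_3$, and choose $c_1<c_2<c_3$ near 1 so that these three boxes are equally inviting. By Lemma 1, box 3 comes third in every cheapest round. Lower $c_3$ and raise $c_2$ slightly, so that $I_3^{(n)}>I_1^{(n)}>I_2^{(n)}$. By (2.2), cheapest rounds now begin with $(1,2,3)$. If $c_2$ is then replaced by $1+\eta$, they begin with $(3,1)$.

These conclusions rest on strict inequalities. They hold with a uniform margin for $\boldsymbol\alpha$ near $\boldsymbol\alpha^\circ$, the costs other than $c_2$ in an open set, the direction in an open set $U$, and $c_2$ in open intervals $J_1$ and $J_3$ respectively. We may also assume that both ends of the round belong to $W$.

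Take two such instances that differ only in $c_2$, one with $c_2\in J_1$ and one with $c_2\in J_3$. By Lemma 3 and (2.3), all but finitely many positions with direction in $U$ lie on every optimal path of both. The only optimal box there is 1 in the first instance and 3 in the second. If there are infinitely many such positions, no test function is ultimately optimal for both instances.

For a rational pair, take $\boldsymbol\alpha=\boldsymbol\alpha^\circ$, rational costs and a rational $\boldsymbol\pi\in U$, and use the positions $2^{-r}\boldsymbol\pi$. Any set of instances of full measure also contains a suitable pair. By Fubini's theorem it contains a pair that satisfies (3.1), and Lemma 4 then supplies the positions. ∎

LEMMA 9. *Let $m\ge3$ and $p_1>0$, and suppose $\mathbf p$ is not positive-Poisson. Let $\boldsymbol\alpha$ satisfy* (3.1), *and let $\boldsymbol\pi$ be arbitrary. For every test function there is a $\mathbf c$ for which it is not ultimately optimal.*

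PROOF. The function $(\log G')''$ is analytic near 0. If it vanished identically, then $G'(x)=p_1e^{\lambda x}$ and $\mathbf p$ would be positive-Poisson. So $\log G'$ is strictly convex or strictly concave on some interval $(0,x_0)$.

Fix $c_k$ for $k\ge4$. Let $\omega=(c_1,c_3)$ range over $(1,2)\times(3,4)$ and $c_2$ over $(2,3)$. Put $\beta=\min\beta_k$. Call a position $y$ *isolated* if, for some $\theta$,

$$|\log\rho_k(y)-\theta|<\beta/8\quad(k\le3),\qquad|\log\rho_k(y)-\theta+\beta/2|<\beta/8\quad(k\ge4).$$

The searches needed to reach such a position have $\log\rho>\theta+3\beta/8$. The next searches of boxes 1, 2 and 3 have $\log\rho$ within $\beta/8$ of $\theta$. All remaining searches have $\log\rho<\theta-3\beta/8$. Summing (4.2) shows that $z_{t'}<z_t+\beta/4$ for all $t'>t$ once $t$ is large. Hence, in each instance, all but finitely many isolated positions lie on every optimal path and are followed by boxes 1, 2, 3 in a cheapest order.

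For an open interval $J\subset(2,3)$ and an integer $T$, let $\Omega(J,T)$ be the set of $\omega$ with the following property. There are a position $y$ of stage greater than $T$ and nonempty open intervals $J_1,J_3\subset J$ such that, for $i=1,3$ and $c_2\in J_i$, the position $y$ is isolated and every cheapest order of boxes 1, 2, 3 from $y$ begins with $i$. We claim that $\Omega(J,T)$ contains a dense open set.

Take any $\omega$ and any $c_2\in J$. Choose $\eta>0$ with $(1+\eta)c_2\in J$ and $\log(1+\eta)<\beta/16$. By Lemma 4, there are arbitrarily late positions $y$ at which $\log\rho_2$ and $\log\rho_3$ are as close as we please to $\log\rho_1$, and the other $\log\rho_k$ are as close as we please to $\log\rho_1-\beta/2$. By (4.1), an arbitrarily small change of $\omega$ makes boxes 1, 2, 3 equally inviting at such a $y$.

Since $c_1<c_2<c_3$, Lemma 1 shows that the cheapest orders all end with the same box $l\in\{1,3\}$. Let $f$ be the other of these two boxes. Lower $c_l$ and raise $c_2$ slightly. The only cheapest order is then $(f,2,l)$.

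Now replace $c_2$ by $1+\eta$ times its original value. If $y$ is late enough, (4.1) shows that box 2, until it is searched, is less inviting than whichever of the other two are still waiting. The only cheapest order is then $(l,f,2)$. In both cases $y$ is isolated. All the inequalities are strict, which proves the claim.

By Baire's theorem, choose $\omega$ in $\Omega(J,T)$ for all $T$ and all $J$ with rational endpoints. Let $g$ be a test function. At the position $y$ belonging to $(J,T)$, the values of $g$ for boxes 1 and 3 do not depend on $c_2$. So throughout $J_1$ or throughout $J_3$, some maximizer of $g$ does not begin a cheapest order. For each $T$, this therefore happens at an isolated position of stage greater than $T$ for a dense open set of $c_2$.

A second application of Baire's theorem gives a $c_2$ for which it happens at infinitely many isolated positions. All but finitely many of these lie on every optimal path, and $g$ is not correct there. ∎

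THEOREM 5. *Let $m\ge3$ and let $\mathbf p$ be a prior.*

(i) *Some test function is ultimately optimal for almost all instances if and only if $p_1>0$. The same is true with "all rational instances" in place of "almost all instances."*

(ii) *Some test function is ultimately optimal for all instances if and only if $\mathbf p$ is positive-Poisson.*

PROOF. Part (i) follows from Theorem 4 and Lemma 8. In (ii), necessity follows from Lemmas 8 and 9. Sufficiency is Theorem 1 of Smith and Kimeldorf (1975), which says that a most inviting box is always optimal under a positive-Poisson prior. ∎

We do not know whether optimal sequences for priors with the same $\nu\ge2$ must ultimately coincide, apart from exact ties, in every algebraic instance. The following example shows how sharply the tail can depend on $\nu$.

EXAMPLE 1. Let $\boldsymbol\alpha=(\frac12,\frac12,\frac12)$, $\boldsymbol\pi=(\frac16,\frac26,\frac36)$ and $\mathbf c=(23,44,63)$. The positions $2^{-r}\boldsymbol\pi$ are 2-balanced. If $p_2=1$, Theorem 1 shows that optimal sequences proceed in rounds. The first round costs $13739/144$, $13751/144$ or $13763/144$ according as it ends with box 3, 2 or 1, and later rounds cost proportional amounts. So every round ends with box 3, although that box is most inviting at the start of the round. By Lemma 3 and (2.3), all late rounds end with box 3 for every prior with $\nu=2$.

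On the other hand, the $\rho_k(\boldsymbol\pi)$ are proportional to $(\frac1{23},\frac1{22},\frac1{21})$. By Theorem 4, if $p_1$ is positive, however small, every optimal sequence ultimately repeats the round $(3,2,1)$.
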